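# Higher-Order Autoregressive Gamma Random Measures: Exact Constructions and an Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure-valued autoregressive gamma process of Bassetti, Casarin, Iacopini and Peruzzi combines an exponential-affine transition with a gamma stationary law, but its autocorrelation is geometric. It is asked how far the two properties extend together to $p$ lags, with nonnegative coefficients of sum $\rho<1$. The extension suggested by those authors is shown to lose the gamma law as soon as two lags are active. Other affine processes with exact gamma marginals are constructed in three cases: at order two, in closed form; at any order when $\rho\le 1/2$; and at any order when the largest coefficient is sufficiently small in terms of $\rho$. They drive shot noise Cox processes with Poisson-gamma marginals and AR($p$) temporal pair correlation. A third-moment inequality then shows that no construction can cover all coefficients. With equal weights at lags $1$ and $p$, no affine autoregression has gamma marginals if $\rho\ge 1-10^{-6}$ and $p\ge(1-\rho)^{-2}$.

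## 1 Introduction

Point patterns recorded at regular times often depend on more than the previous period. Monthly fire or disease counts, for instance, may resemble both last month's and last year's. A model for such data should allow several lags while keeping a known spatial law and tractable forecasts. The Poisson-gamma random field of Wolpert and Ickstadt (1998) is a convenient spatial law. Bassetti et al. (2023) made it dynamic by letting its gamma random measure follow a measure-valued autoregressive gamma (M-ARG) process, which builds on the scalar models of Sim (1990) and Gourieroux and Jasiak (2006).

Their analysis rests on two properties. The conditional Laplace functional is exponential-affine, which gives forecasts by recursion. The stationary law is a gamma random measure, which makes every time slice a Poisson-gamma random field. Both hold at order one, where the temporal correlation is $\rho^h$. Bassetti et al. also define an M-ARG($p$) and leave its use in the Cox process for future work. This article asks which autoregressive coefficients are compatible with both properties. It makes three contributions.

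First, we settle order two. The M-ARG($p$) never has gamma marginals when two or more lags are active. At order two, giving the first lag its own scale restores them for all nonnegative coefficients with sum below one. The resulting process has the same one-step law as an M-ARG(1) and a free nonnegative partial autocorrelation at lag two.

Second, we prove existence at every order when the coefficients sum to at most $1/2$, and for any sum below one when each coefficient is small enough. The thinning operator is then a scale mixture of the M-ARG one.

Third, we show that some restriction is unavoidable. For a seasonal autoregression with two equal coefficients, very high persistence and a very long period, no choice of thinning and innovation gives gamma marginals. Close enough to the unit root, even the first four gamma moments cannot be matched.

Section 2 introduces the class of processes and compares it with earlier work. Section 3 gives the constructions and Section 4 the obstruction. Section 5 discusses what remains open. All proofs are in the Appendix.

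## 2 Affine Autoregressive Random Measures

This section defines the processes and reduces the question to a functional equation in one variable.

### 2.1 Definition and Examples

Let $H\ne0$ be a locally finite measure on a Polish space $\Theta$. Write $W(f)=\int f\,dW$, where test functions $f$ are measurable, nonnegative, bounded and of bounded support. The noncentral gamma random measure $\mathrm{NcGaP}(H,M,c^{-1})$ has Laplace functional
$$
\mathrm E\,e^{-W(f)}=\exp\Big(-\int\log(1+cf)\,dH-\int\frac{cf}{1+cf}\,dM\Big).
$$
For $M=0$ it is the gamma random measure $\mathrm{GaP}(H,c^{-1})$. We write $\mathrm{PP}(M)$ for the Poisson process with mean measure $M$.

Let $\mathcal B$ be the set of Laplace exponents of subordinators with finite mean:
$$
a(u)=d_0u+\int_0^\infty(1-e^{-ux})\,\mu(dx),\qquad d_0\ge0,\qquad a'(0)=d_0+\int_0^\infty x\,\mu(dx)<\infty .
$$

**Definition 2.1.** A sequence $(W_t)$ of random measures, with natural filtration $(\mathcal F_t)$, is an *affine autoregression* of order $p$ if there are $b,a_1,\dots,a_p\in\mathcal B$ such that
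$$
\mathrm E\big(e^{-W_t(f)}\mid\mathcal F_{t-1}\big)=\exp\Big(-\int b(f)\,dH-\sum_{j=1}^p\int a_j(f)\,dW_{t-j}\Big).\tag{1}
$$
Its *coefficients* are $\rho_j=a_j'(0)$, and its *persistence* is $\rho=\sum_j\rho_j$.

Given the past, $W_t$ is a sum of independent completely random measures: an innovation and one thinned copy of each $W_{t-j}$. Its conditional mean is $b'(0)H+\sum_j\rho_jW_{t-j}$. We call the process *scalar* when $\Theta$ is a single point of $H$-mass one. Throughout, $\rho<1$.

**Example 1 (M-ARG($p$)).** The transition $\mathrm{NcGaP}(H,\sum_j\beta_jW_{t-j},c^{-1})$ of Bassetti et al. (2023, Section 2.4) corresponds to
$$
b(u)=\log(1+cu),\qquad a_j(u)=\frac{\rho_ju}{1+cu},\qquad \rho_j=\beta_jc .
$$

The impulse response $(\psi_k)$, its power sums and the AR($p$) autocorrelation are defined by
$$
\sum_{k\ge0}\psi_kz^k=\Big(1-\sum_j\rho_jz^j\Big)^{-1},\qquad S_n=\sum_{k\ge0}\psi_k^n,\qquad r(h)=\frac1{S_2}\sum_{k\ge0}\psi_k\psi_{k+h}.
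$$

### 2.2 Stationary Distributions

**Proposition 2.1.** *Equation (1) has a stationary solution, unique in law. It satisfies $\mathrm E\,e^{-W_t(f)}=\exp(-\int\Phi(f)\,dH)$, where*
$$
\Phi(u)=\sum_{k\ge0}b(u_k),\qquad u_0=u,\qquad u_k=\sum_{j=1}^{\min(k,p)}a_j(u_{k-j}).\tag{2}
$$

The marginal is therefore a gamma random measure exactly when $\Phi(u)=\lambda\log(1+u/\tau)$ for some $\lambda,\tau>0$. Replacing $a_j(u)$ by $a_j(\tau u)/\tau$ and $b(u)$ by $b(\tau u)/\lambda$ gives $\lambda=\tau=1$ without changing the coefficients.

**Definition 2.2.** A vector $(\rho_1,\dots,\rho_p)$ is *attainable* if some affine autoregression with these coefficients has $\Phi(u)=\log(1+u)$, that is, stationary marginal $\mathrm{GaP}(H,1)$.

Attainability does not depend on $\Theta$ or $H$. The M-ARG attains every vector with one nonzero entry, and the next result shows that it goes no further.

**Proposition 2.2.** *If at least two coefficients of a time-homogeneous M-ARG($p$) are positive, its stationary marginal is not a gamma random measure.*

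### 2.3 Comparison with Earlier Constructions

Scalar affine autoregressions belong to the compound autoregressive class of Darolles et al. (2006), which contains the ARG($p$) of Gourieroux and Jasiak (2006). The recursion (2) is standard in that theory. Members of order one with gamma marginals go back to Gaver and Lewis (1980) and Sim (1990); see also Bouzar (2010) and Wolpert (2021). The generalisations of Feunou (2023) and Bassetti et al. (2026) start from a richer transition rather than a prescribed marginal.

At higher orders, a prescribed marginal is usually obtained by choosing a lag at random (Lawrance and Lewis, 1980; Jacobs and Lewis, 1983; Mena and Walker, 2007). For instance, one may copy $W_{t-j}$ with probability $\rho_j$ and otherwise draw a fresh gamma measure. This gives gamma marginals and autocorrelation $r$ for all coefficients. However, the transition is not affine, and the common choice of lag makes the paths of disjoint regions dependent. We know of no earlier process satisfying (1) with gamma marginals and two active lags.

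The closest negative result is due to Friesen et al. (2026). In continuous time, they show that the limit law of the rough Volterra square-root process has an atom at zero, so it is not gamma. That result concerns one fixed form of noise, whereas Section 4 excludes every choice of $b,a_1,\dots,a_p$.

## 3 Processes with Gamma Marginals

This section gives the constructions and their consequence for the Cox process.

### 3.1 Order Two

**Proposition 3.1.** *Let $\rho_1,\rho_2\ge0$ with $\rho_1+\rho_2<1$. Put $c=1-\rho_1-\rho_2$ and $\gamma=c/(1-\rho_2)$, and take*
$$
b(u)=\log(1+cu),\qquad a_1(u)=\frac{\rho_1u}{1+\gamma u},\qquad a_2(u)=\frac{\rho_2u}{1+cu}.
$$
*The stationary process satisfies*
$$
\mathrm E\,e^{-W_t(f)-W_{t-1}(g)}=\exp\Big(-\int\log(1+f+g+\gamma fg)\,dH\Big).\tag{3}
$$
*In particular, $W_t\sim\mathrm{GaP}(H,1)$ and $W_t\mid W_{t-1}\sim\mathrm{NcGaP}\big(H,(\gamma^{-1}-1)W_{t-1},\gamma^{-1}\big)$.*

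The law (3) is the measure-valued form of the bivariate gamma of Kibble (1941). The only change from the M-ARG(2) is the scale $\gamma$ at the first lag. A transition can be simulated with conditionally independent Poisson and gamma draws:
$$
\begin{aligned}
V_t'&\sim\mathrm{PP}(\rho_1W_{t-1}/\gamma), & W_t'\mid V_t'&\sim\mathrm{GaP}(V_t',\gamma^{-1}),\\
V_t''&\sim\mathrm{PP}(\rho_2W_{t-2}/c), & W_t''\mid V_t''&\sim\mathrm{GaP}(H+V_t'',c^{-1}),
\end{aligned}
$$
and $W_t=W_t'+W_t''$. Interleaving $d$ independent copies gives the same result for lags $d$ and $2d$.

**Example 2.** Here $r(1)=1-\gamma$ and $r(2)=r(1)^2+\rho_2(1-r(1)^2)$. Hence every pair with $0\le r(1)<1$ and $r(1)^2\le r(2)<1$ occurs. The coefficients $(0.1,0.8)$ give $r(1)=0.5$ and $r(2)=0.85$. The M-ARG(1) with the same law of $(W_{t-1},W_t)$ has $r(2)=0.25$.

### 3.2 Arbitrary Order

At higher orders we mix the M-ARG thinning over its scale. Let $\mathcal A$ be the set of functions
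$$
a(u)=\int_{[0,1]}\frac{u}{1+\delta u}\,m(d\delta),\qquad m\text{ a probability measure}.
$$

**Proposition 3.2.** *Let $p\ge1$ be arbitrary. Nonnegative coefficients are attainable, with $a_j=\rho_ja$ for a single $a\in\mathcal A$, in each of the following cases:*

*(i) $\rho\le1/2$. The innovation can then be taken to be $\mathrm{GaP}((1-\rho)H,1)$.*

*(ii) $1/2<\rho<1$ and $\max_j\rho_j\le C(1-\rho)^2/\log\{1/(1-\rho)\}$, where $C>0$ is an absolute constant.*

Part (i) covers, for example, a monthly model with $\rho_1=0.3$ and $\rho_{12}=0.2$. The mixing measure $m$ comes from a fixed-point theorem and is not explicit.

### 3.3 The Shot Noise Cox Process

Let $K$ be a nonnegative kernel and $\nu$ a reference measure on the observation space, with $\int_B\int K(y,\theta)H(d\theta)\nu(dy)<\infty$ for bounded $B$. Given $(W_t)$, let the $N_t$ be independent Poisson processes with $\nu$-densities $\lambda_t(y)=\int K(y,\theta)W_t(d\theta)$.

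**Corollary 1.** *Let $(W_t)$ be a stationary process from Proposition 3.1 or 3.2. Every $N_t$ is a Poisson-gamma random field, and the cross-pair correlation is*
$$
\mathscr R_{t,t+h}(y_1,y_2)=\frac{\mathrm E\{\lambda_t(y_1)\lambda_{t+h}(y_2)\}}{\mathrm E\lambda_t(y_1)\,\mathrm E\lambda_{t+h}(y_2)}
=1+r(h)\,\frac{\int K(y_1,\cdot)K(y_2,\cdot)\,dH}{\int K(y_1,\cdot)\,dH\int K(y_2,\cdot)\,dH},
$$
*whenever the integrals are finite and the denominator is positive.*

This is the formula of Bassetti et al. (2023) with $r(h)$ in place of $\rho^h$.

## 4 An Obstruction at High Persistence

This section bounds the skewness of an affine autoregression in terms of its coefficients. For $\rho>0$ define
$$
J=\max_{j:\,\rho_j>0}\ \frac1{S_2}\sum_{k\ge0}\psi_k^2\,r(k+j).
$$

**Proposition 4.1 (Skewness bound).** *Let $(X_t)$ be a stationary scalar affine autoregression with $\rho>0$, mean one, variance one and finite third moment. For every $\kappa>0$,*
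$$
\mathrm E(X_t-1)^3\le 3J+S_3\Big(\frac{\kappa}{S_2}+\mathrm E\{X_t^2(X_t-\kappa)_+\}\Big).\tag{4}
$$

The term $3J$ bounds the skewness caused by the dependence of the conditional variance on the past. The other term bounds the skewness caused by large jumps, which the tail of the marginal limits. A gamma marginal needs the total to reach $2$. With one lag, $3J\to2$ as $\rho\to1$, so the first source is just sufficient. With two distant lags it falls short.

**Proposition 4.2 (Unattainable coefficients).** *Let $\rho_1=\rho_p=\rho/2$ and let all other coefficients vanish. Assume*
$$
1-10^{-6}\le\rho<1,\qquad p\ge(1-\rho)^{-2}.
$$
*Then no stationary affine autoregression with these coefficients has gamma marginals. Moreover, with $\varepsilon=1-\rho^2$, every stationary scalar one with mean one, variance one and finite fourth moment satisfies*
$$
\mathrm E(X_t-1)^3\le1.84+\varepsilon^{1/4}\log(1/\varepsilon)\,(\mathrm EX_t^4)^{1/2}.\tag{5}
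$$

The unit exponential law has third central moment $2$ and fourth moment $24$. So (5) rules out matching its first four moments once $\rho$ is close enough to one.

**Remark 1.** An autoregressive correlation function determines its coefficients, so raising the order does not help. The random-lag construction of Section 2.3 has the same correlation and gamma marginals. The obstruction is thus caused by the affine property.

**Corollary 2.** *Let $\rho^*$ be the supremum of the numbers $\rho_0<1$ such that all nonnegative coefficient vectors, of any order, with persistence at most $\rho_0$ are attainable. Then*
$$
1/2\le\rho^*\le1-10^{-6}.
$$

## 5 Discussion

The affine transition and gamma marginal of the M-ARG(1) can be kept together at order two for all nonnegative coefficients with sum below one, and at every order for persistence up to $1/2$. They cannot be kept together in general, even with only two active lags.

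These results do not characterise the attainable vectors. The constants in Proposition 4.2 are not optimised and lie far from the values used in applications, so their role is to show that a barrier exists. The value of $\rho^*$ remains open, as does the smallest order with an unattainable vector, which is at least three. For inference beyond order two, a convergent algorithm for the mixing measure of Proposition 3.2 would also be needed.

## A Proofs

### A.1 Preliminaries on Pick Functions

Let $\mathbb C^+$ be the open upper half-plane and $\Omega_D=\mathbb C\setminus(-\infty,-1/D]$ for $D>0$. Let $\mathcal P_D$ consist of the functions $f$ that are holomorphic on $\Omega_D$ and real on $(-1/D,\infty)$, with $f(0)=0$ and $\operatorname{Im}f\ge0$ on $\mathbb C^+$.

We use the Nevanlinna representation and its inversion formula in the following form (Donoghue, 1974; Schilling et al., 2012, Chapter 6). A function belongs to $\mathcal P_D$ if and only if
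$$
f(z)=\int_{[0,D]}\frac z{1+\delta z}\,m(d\delta)\tag{A.1}
$$
for a finite measure $m$. This measure is unique and has mass $f'(0)$. Its absolutely continuous part has density $\pi^{-1}\lim_{y\downarrow0}\operatorname{Im}f(-1/\delta+iy)$ almost everywhere.

The following facts are immediate from (A.1).

- Lebesgue measure on $[0,D]$ represents $\log(1+Dz)$.
- We have $\mathcal P_D\subset\mathcal B$ and $\mathcal A=\{a\in\mathcal P_1:a'(0)=1\}$.
- A nonzero $f\in\mathcal P_D$ maps $\mathbb C^+$ into itself and is strictly increasing on $(-1/D,\infty)$.
- If $f_k\in\mathcal P_D$ and $\sum f_k'(0)<\infty$, then $\sum f_k$ converges on $\Omega_D$ and belongs to $\mathcal P_D$.

The next lemma is a global inversion result of the kind used by Belinschi and Bercovici (2005). We include a proof.

**Lemma A.1.** *Let $c,\sigma>0$ and $L(z)=c\log(1+z/\sigma)+L_0(z)$ with $L_0\in\mathcal P_{1/\sigma}$. On the strip $\mathcal S=\{|\operatorname{Im}\zeta|<c\pi\}$ there is a holomorphic function $Q$ such that $L(Q(\zeta))=\zeta$, $Q(0)=0$, and $\operatorname{Im}Q(\zeta)$ has the sign of $\operatorname{Im}\zeta$.*

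*Proof.* For $|\operatorname{Im}t|<\pi$, the representation (A.1) gives a finite measure $\tilde m$ with
$$
h(t):=L(\sigma(e^t-1))=ct+\int_{[0,1]}\frac{e^t-1}{1-\delta+\delta e^t}\,\tilde m(d\delta).
$$
Here $\operatorname{Im}h(t)$ has the sign of $\operatorname{Im}t$, and $|\operatorname{Im}h(t)|\ge c|\operatorname{Im}t|$.

Fix $\eta\in(0,\pi)$ and let $t\ne0$ have $y=\operatorname{Im}t\in[0,\pi-\eta]$. The denominator has argument in $[0,y]$. If $\operatorname{Re}t\ge0$, the numerator has argument in $[y,(\pi+y)/2]$, so both $t$ and the integrand have argument in $[0,\pi-\eta/2]$. If $\operatorname{Re}t\le0$, the numerator has argument in $[(\pi+y)/2,\pi]$, so both have argument in $[\eta/2,\pi]$. In either case the two terms of $h$ lie in a convex cone of opening $\pi-\eta/2$, and therefore
$$
|h(t)|\ge c|t|\sin(\eta/2).
$$
Conjugation gives the same bound for $y\in[-\pi+\eta,0]$.

The two lower bounds show that compact subsets of $\mathcal S$ have compact preimages. By the argument principle, the number of solutions of $h(t)=\zeta$, counted with multiplicity, is locally constant and hence constant on $\mathcal S$. For $\zeta=0$ any solution is real. Since $h'\ge c$ on the real line, the only solution is $t=0$, and it is simple. Thus $h$ has a holomorphic inverse on $\mathcal S$, and $Q=\sigma(\exp h^{-1}-1)$ has the stated properties. ∎

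### A.2 Proofs for Section 2

*Proof of Proposition 2.1.* For $v\in[0,\infty)^p$ put
$$
Tv=\big(v_2+a_1(v_1),\dots,v_p+a_{p-1}(v_1),\,a_p(v_1)\big).
$$
For a vector $\mathbf f$ of test functions write $\mathbf W_t(\mathbf f)=\sum_iW_{t+1-i}(f_i)$. Iterating (1) gives
$$
\mathrm E\big(e^{-\mathbf W_{t+n}(\mathbf f)}\mid\mathcal F_t\big)=\exp\Big(-\int\sum_{k<n}b\big((T^k\mathbf f)_1\big)\,dH-\mathbf W_t(T^n\mathbf f)\Big).
$$
Since $0\le a_j(u)\le\rho_ju$, the map $T$ is dominated by a nonnegative companion matrix of spectral radius below one. So $T^nv\to0$ geometrically. From any initial state, the Laplace functional therefore converges to $\exp(-\int F(\mathbf f)\,dH)$, where
$$
F(v)=\sum_{k\ge0}b\big((T^kv)_1\big),\qquad F(v)=b(v_1)+F(Tv).\tag{A.2}
$$
Starting from the zero state, the mean measures are bounded by a fixed multiple of $H$. The laws are therefore tight, and the limit is the Laplace functional of a random measure vector. It is invariant by the second identity in (A.2), and unique because convergence holds from every state. Finally, $F(u,0,\dots,0)=\Phi(u)$. ∎

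*Proof of Proposition 2.2.* Suppose $\Phi(u)=\lambda\log(1+u/\tau)$. For $u\ge0$ and $k\ge1$, induction gives $u_k\le\psi_ku/(1+cu)\le\psi_k/c$. Hence $\Phi(u)-\log(1+cu)$ is bounded on $[0,\infty)$, and $\lambda=1$.

Put $D=c/(1-\rho)$. If $u>-1/D$, induction gives $u_k>-1/D$ for all $k$. Each term $\log(1+cu_k)$ thus belongs to $\mathcal P_D$, with derivative $c\psi_k$ at zero. So (2) extends to $\mathbb C^+$, where
$$
\sum_{k\ge0}\arg(1+cu_k)=\arg(1+u/\tau)<\pi\tag{A.3}
$$
and all terms are nonnegative.

Each summand $a_j(u_{k-j})$ in (2) is a real rational function of $u$ with nonnegative imaginary part on $\mathbb C^+$. Its poles are simple with negative residues, so poles cannot cancel in the sum. If $\rho_j>0$, then $u_j$ contains the summand $\rho_ju/(1+cu)$, and so $u_j\to-\infty$ as $u\downarrow-1/c$.

Take two lags $i\ne j$ with positive coefficients. At a real point slightly to the right of $-1/c$, both $1+cu_i$ and $1+cu_j$ are negative. Approaching this point from $\mathbb C^+$, two terms of (A.3) tend to $\pi$, a contradiction. ∎

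### A.3 Proofs for Section 3

In the remaining proofs, $c=1-\rho$.

*Proof of Proposition 3.1.* Let $R(u,v)=1+u+v+\gamma uv$. Since $c+\gamma\rho_2=\gamma$,
$$
1+\gamma a_2(u)=\frac{1+\gamma u}{1+cu}.
$$
Writing $R(x,y)=1+y+x(1+\gamma y)$, we obtain
$$
\begin{aligned}
(1+cu)\,R\big(v+a_1(u),a_2(u)\big)&=1+cu+\rho_2u+\big(v+a_1(u)\big)(1+\gamma u)\\
&=1+(c+\rho_2+\rho_1)u+v(1+\gamma u)=R(u,v).
\end{aligned}
$$
Thus $\log R$ satisfies the second identity in (A.2). Iterating it and using $R(T^n(u,v))\to1$ gives $F=\log R$, which is (3). The statements on the marginal and conditional laws follow from
$$
\log R(u,v)=\log(1+\gamma u)+\log\Big(1+v+\frac{(1-\gamma)u}{1+\gamma u}\Big).\qquad\blacksquare
$$

*Proof of Proposition 3.2.* The case $\rho=0$ is trivial, so assume $\rho>0$.

**Step 1: reduction to an inversion problem.** Fix $b,g\in\mathcal P_1$ with $b(u)+g(u)=\log(1+u)$ and $g'(0)=\rho$, so that $b'(0)=c$. For $a\in\mathcal A$, start from $s_0=s$ and define, for $k\ge1$,
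$$
u_k=\sum_{j=1}^{\min(k,p)}\rho_js_{k-j},\qquad s_k=a(u_k),\qquad L_a(s)=\sum_{k\ge1}b(u_k).\tag{A.4}
$$
With $a_j=\rho_ja$, equation (2) reads $\Phi(u)=b(u)+L_a(a(u))$. We must therefore find $a\in\mathcal A$ with $L_a\circ a=g$. It suffices to prove:

$(\ast)$ For each $a\in\mathcal A$ there is $\tilde a\in\mathcal A$ with $L_a\circ\tilde a=g$ on $[0,\infty)$.

To see this, give $\mathcal A$ the topology of locally uniform convergence on $[0,\infty)$. It is convex and compact, being a continuous affine image of the probability measures on $[0,1]$. For $s\ge0$ we have $0\le u_k\le\psi_ks$, so $L_a(s)$ is jointly continuous in $(a,s)$ by dominated convergence. It is strictly increasing in $s$, so $\tilde a$ is unique. The map $a\mapsto\tilde a$ then has a closed graph and is continuous. The Schauder–Tychonoff theorem, that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point, gives the required $a$.

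**Step 2: proof of $(\ast)$ in case (i).** Take $b(u)=c\log(1+u)$ and $g(u)=\rho\log(1+u)$, and fix $a\in\mathcal A$.

Let $I$ be the set of real $s$ for which (A.4) gives $u_k(s)>-1$ for all $k$. Since $a$ is increasing, $I$ is an interval unbounded above. It is bounded below, because $u_j=\rho_js$ for the first active lag $j$. It contains $-c/\rho$. Indeed, $a(u)\ge u/(1+u)$ on $(-1,0]$, so if $s_l\ge-c/\rho$ for all $l<k$, then $u_k\ge-c$ and $s_k\ge-c/\rho$. Hence $\inf I=-\sigma$ for some $\sigma\in(0,\infty)$.

By induction, $u_k$ and $b(u_k)$ belong to $\mathcal P_{1/\sigma}$ as functions of $s$, and $u_k'(0)=\psi_k$. Therefore $L_a\in\mathcal P_{1/\sigma}$ and
$$
L_a'(0)=c\sum_{k\ge1}\psi_k=\rho .
$$

Now let $s<-\sigma$, and let $k$ be the first index with $u_k(s)\le-1$. On the open interval where $u_1,\dots,u_{k-1}>-1$, the function $u_k$ is analytic and strictly increasing. So for each $k$, at most one such $s$ has $u_k(s)=-1$. At every other such $s$, we have $\operatorname{Im}b(u_k(s+iy))\to c\pi$ as $y\downarrow0$. The other terms of $L_a$ have nonnegative imaginary part, so
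$$
\liminf_{y\downarrow0}\operatorname{Im}L_a(s+iy)\ge c\pi
$$
for all but countably many $s<-\sigma$.

The measure representing $L_a$ thus dominates $c$ times Lebesgue measure on $[0,1/\sigma]$. Equivalently, $L_a(z)-c\log(1+z/\sigma)$ belongs to $\mathcal P_{1/\sigma}$. Lemma A.1 gives a right inverse $Q$ on the strip $|\operatorname{Im}\zeta|<c\pi$.

Since $\rho\le1/2$, we have $|\operatorname{Im}g|<\rho\pi\le c\pi$ on $\Omega_1$. Hence $\tilde a=Q\circ g$ is defined and belongs to $\mathcal P_1$. Its derivative at zero is $g'(0)/L_a'(0)=1$. This proves $(\ast)$.

**Step 3: proof of $(\ast)$ in case (ii).** Now $c<1/2$. Let $\xi(\delta)=\min\{1,\delta/c,(1-\delta)/c\}$ on $[0,1]$, and $\xi=0$ elsewhere. Then $\int\xi=\rho$. Let $g$ and $b$ be represented in (A.1) by the densities $\xi$ and $1-\xi$ on $[0,1]$.

We first bound $g$. With $w=-1/z$ nonreal and $x=\operatorname{Re}w$, we have $g(z)=\int\xi(\delta)(\delta-w)^{-1}d\delta$. On $|\delta-x|\le c$, the difference $\xi(\delta)-\xi(x)$ contributes at most $2$ in modulus, because $\xi$ is $c^{-1}$-Lipschitz. The constant $\xi(x)$ contributes at most $\pi$. The remaining range contributes at most $2\log(1/c)$. By continuity, $|g|\le G:=10\log(1/c)$ on all of $\Omega_1$.

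Put $R=4G/\rho$ and $\omega=c\rho/32$. With $C=1/10240$, the assumption gives $\max_j\rho_j\le c\omega/(2R)$. By (A.1), every $f\in\mathcal P_1$ satisfies
$$
|f(z)-f'(0)z|\le f'(0)\,|z|\,\frac{\omega}{1-\omega},\qquad |z|\le\omega.\tag{A.5}
$$

Let $s$ be complex with $|s|\le R$, and suppose that $|u_l|\le\omega$ for $1\le l<k$. Then $|s_l|\le|u_l|/(1-\omega)$ for these $l$. So $\Sigma=\sum_{l=0}^{k-1}|s_l|$ satisfies $\Sigma\le R+\rho\Sigma/(1-\omega)$, whence $\Sigma\le2R/c$. It follows that $|u_k|\le\Sigma\max_j\rho_j\le\omega$. By induction this holds for all $k$, and $\sum_k|u_k|\le2R/c$. Thus $L_a$ is holomorphic on $|s|<R$, and there $\operatorname{Im}L_a(s)$ has the sign of $\operatorname{Im}s$.

Summing (A.4) gives $c\sum_ku_k=\rho s+\rho\sum_k\{a(u_k)-u_k\}$. Hence, by (A.5),
$$
|L_a(s)-\rho s|\le\rho\sum_k|a(u_k)-u_k|+\sum_k|b(u_k)-cu_k|\le\frac{4R\omega}{c}=\frac G2 .
$$
On the circle $|s|=R/2$ we have $|\rho s|=2G$. By Rouché's theorem, for $|\zeta|<3G/2$ the equation $L_a(s)=\zeta$ has exactly one solution $Q(\zeta)$ in $|s|<R/2$, and it is simple. So $Q$ is holomorphic, and $\tilde a=Q\circ g$ belongs to $\mathcal A$ as in Step 2. ∎

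*Proof of Corollary 1.* The first claim holds because $W_t\sim\mathrm{GaP}(H,1)$. Apply the proof of Proposition 2.1 after appending zero exponents so that the order exceeds $h$. The form of the joint Laplace functional shows that the pairs $(W_t(A),W_{t+h}(A))$ are independent over disjoint bounded sets $A$.

For each such set, $W_t(A)$ is a stationary AR($p$) sequence with martingale-difference errors and variance $H(A)$. Its autocovariance is therefore $r(h)H(A)$. Hence
$$
\operatorname{cov}\big(W_t(A),W_{t+h}(B)\big)=r(h)H(A\cap B).
$$
The formula follows by approximating $K(y_1,\cdot)$ and $K(y_2,\cdot)$ from below by simple functions. ∎

### A.4 Proofs for Section 4

*Proof of Proposition 4.1.* Let $\mu_0$ be the Lévy measure of $b$, and $\mu_j$ that of $a_j$. Put
$$
\bar\mu=\sum_{j=0}^p\mu_j,\qquad v_j=\int x^2\,d\mu_j,\qquad M_n=\int x^n\,d\bar\mu .
$$
Given $\mathcal F_{t-1}$, the variable $X_t$ is distributed as a nonnegative drift plus the sum of the points of a Poisson process with intensity $\mu_0+\sum_{j\ge1}X_{t-j}\mu_j$.

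If $\varphi\ge0$ and $\varphi(x)/x$ is nondecreasing, the sum of $\varphi$ over these points is at most $\varphi(X_t)$. Since $\mathrm EX_{t-j}=1$, this gives $\int\varphi\,d\bar\mu\le\mathrm E\varphi(X_t)$. In particular $M_2$ and $M_3$ are finite. From $x^3\le\kappa x^2+x^2(x-\kappa)_+$ we also get
$$
M_3\le\kappa M_2+\mathrm E\{X_t^2(X_t-\kappa)_+\}.\tag{A.6}
$$

Let $e_t=X_t-\mathrm E(X_t\mid\mathcal F_{t-1})$. Then $X_t-1=\sum_k\psi_ke_{t-k}$, with absolute convergence in $L^3$. The conditional cumulants give
$$
\mathrm E(e_t^2\mid\mathcal F_{t-1})=v_0+\sum_{j\ge1}v_jX_{t-j},\qquad \mathrm Ee_t^2=M_2,\qquad \mathrm Ee_t^3=M_3 .
$$
Unit variance means $M_2=1/S_2$. For $h\ge1$, setting $\psi_k=0$ for $k<0$,
$$
\mathrm E(e_t^2e_{t-h})=M_2\sum_{j\ge1}v_j\psi_{h-j}.
$$
Expand the cube of $\sum_k\psi_ke_{t-k}$. Products in which the latest error occurs only once have mean zero. Therefore
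$$
\mathrm E(X_t-1)^3=M_3S_3+3\sum_{k\ge0}\psi_k^2\sum_{h\ge1}\psi_{k+h}\,\mathrm E(e_t^2e_{t-h})
=M_3S_3+3\sum_{j\ge1}v_j\sum_{k\ge0}\psi_k^2\,r(k+j).
$$
Now $v_j=0$ whenever $\rho_j=0$, and $\sum_{j\ge1}v_j\le M_2=1/S_2$. So the last term is at most $3J$, and (A.6) gives (4). ∎

*Proof of Proposition 4.2.* Put $\ell=\log(1/\varepsilon)$. Since $\varepsilon\le2\cdot10^{-6}$, we have $\ell\ge13$. We show that
$$
S_2\ge\varepsilon^{-1/2},\qquad S_3\le0.54\,\ell,\qquad 3J\le1.84.\tag{A.7}
$$

**Step 1: passage to a lattice.** For a pair $x=(x_1,x_2)$ of nonnegative integers, put
$$
|x|=x_1+x_2,\qquad k(x)=x_1+px_2,\qquad \Psi_x=\binom{|x|}{x_1}(\rho/2)^{|x|}.
$$
Then $\psi_k=\sum_{k(x)=k}\Psi_x$ and $\sum_{|x|=n}\Psi_x=\rho^n$. The map $k(\cdot)$ is additive, and it is injective on $\{|x|<p\}$.

Insert this expression for $\psi_k$ into $S_3$ and into
$$
S_2^2J=\max_{j\in\{1,p\}}\sum_{k,l}\psi_k^2\psi_l\psi_{k+l+j}.
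$$
These become sums over three and four lattice points. The terms in which some point has $|x|\ge(p-1)/2$ total at most
$$
\eta:=4c^{-4}\rho^{(p-1)/2}\le4c^{-4}e^{-(1/c-1)/2}<10^{-6}.
$$
In the other terms, injectivity turns the constraints on $k(\cdot)$ into constraints on the points themselves. With $e$ ranging over the two unit vectors,
$$
S_2\ge\sum_x\Psi_x^2,\qquad S_3\le\eta+\sum_x\Psi_x^3,\qquad S_2^2J\le\eta+\max_e\sum_{x,y}\Psi_x^2\Psi_y\Psi_{x+y+e}.\tag{A.8}
$$

**Step 2: bounds on $S_2$ and $S_3$.** Let $q_n=4^{-n}\binom{2n}n$. This sequence decreases, satisfies $q_n\le(\pi n)^{-1/2}$ for $n\ge1$, and has generating function $(1-z)^{-1/2}$. The largest probability of a binomial$(n,1/2)$ law is $q_{\lceil n/2\rceil}$. By Vandermonde's identity, for any lattice point $z$,
$$
\sum_{|y|=m}\Psi_y\Psi_{y+z}=\binom{2m+|z|}{m+z_1}(\rho/2)^{2m+|z|}\le\rho^{2m+|z|}q_{m+\lceil|z|/2\rceil},\tag{A.9}
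$$
with equality when $z=0$. Hence $\sum_x\Psi_x^2=\sum_nq_n\rho^{2n}=\varepsilon^{-1/2}$, and
$$
\sum_x\Psi_x^3\le\sum_{n\ge0}\rho^{3n}q_nq_{\lceil n/2\rceil}\le1+\frac{\sqrt2}\pi\sum_{n\ge1}\frac{\rho^{2n}}n=1+\frac{\sqrt2}{\pi}\,\ell .
$$
Since $\ell\ge13$, the first two bounds in (A.7) follow.

**Step 3: bound on $J$.** Let $Y,Y'$ be independent, each with law $\mathrm{pr}\{Y=n\}=\varepsilon^{1/2}q_n\rho^{2n}$. For $|x|=n$, apply (A.9) with $z=x+e$. Since $2\lceil n/2\rceil\le n+1$ and $q$ decreases,
$$
\varepsilon^{1/2}\sum_y\Psi_y\Psi_{x+y+e}\le\varepsilon^{1/2}\sum_{m\ge\lceil n/2\rceil}q_m\rho^{2m}=\mathrm{pr}\{2Y\ge n\}.
$$
Also $\varepsilon^{1/2}\sum_{|x|=n}\Psi_x^2=\mathrm{pr}\{Y'=n\}$. So (A.8) gives
$$
J\le\eta+\mathrm{pr}\{2Y\ge Y'\}.
$$

The sum $Y+Y'$ equals $n$ with probability $\varepsilon\rho^{2n}$. Given this event, $Y=m$ has probability $q_mq_{n-m}$, which is symmetric about $n/2$, and $2Y\ge Y'$ means $Y\ge n/3$. For $n\ge1$, the conditional probability of $\{2Y\ge Y'\}$ is therefore
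$$
\frac12+\frac12\sum_{n/3\le m\le2n/3}q_mq_{n-m}\le\frac12+\frac12\Big(\frac n3+1\Big)\frac{3}{\sqrt2\,\pi n}\le0.6126+\frac1n .
$$
Here we used $m(n-m)\ge2n^2/9$ on the range of summation. Averaging over $n$, with the case $n=0$ bounded by one, gives
$$
J\le\eta+0.6126+\varepsilon(1+\ell)<0.613 .
$$
This completes (A.7).

**Step 4: conclusion.** If the coefficients were attainable, the scalar process would have unit exponential marginals. Then $\mathrm E(X_t-1)^3=2$ and
$$
\mathrm E\{X_t^2(X_t-\kappa)_+\}=(\kappa^2+4\kappa+6)e^{-\kappa}.
$$
Taking $\kappa=\ell$ in (4) and using (A.7) gives
$$
2\le1.84+0.54\,\ell\,\big\{\ell e^{-\ell/2}+(\ell^2+4\ell+6)e^{-\ell}\big\}.
$$
The last term decreases on $\ell\ge13$ and is below $0.15$ at $\ell=13$. This is a contradiction.

For (5), use $x^2(x-\kappa)_+\le x^4/(4\kappa)$ in (4) and choose $\kappa=\tfrac12(S_2\,\mathrm EX_t^4)^{1/2}$. This gives
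$$
\mathrm E(X_t-1)^3\le3J+S_3\big(\mathrm EX_t^4/S_2\big)^{1/2},
$$
and (A.7) yields the claim. ∎

*Proof of Corollary 2.* The lower bound is Proposition 3.2(i). The upper bound is Proposition 4.2 with $\rho=1-10^{-6}$ and $p=10^{12}$. ∎
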